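# How Many Volunteer Classes Does a Non-Profit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some volunteers return every week and others once in several years. Queueing models of volunteer engagement pool them into a few classes and obtain costs of order $\sqrt n$ for $n$ volunteers. We ask how the minimal cost of engagement and idleness depends on the pooling. We work with an exact Markov model of repeat volunteers who have individual return rates and a common service rate. For any population whose base sign-up flow and cancellation rates do not exceed the service rate, we determine the minimal cost up to a factor that depends only on a ratio of cost parameters. We then consider populations in which a fraction of about $u^\alpha$ has return rate below $u$, for small $u$. Suppose the load is balanced and the cancellation rate is $O(n^{-1/(2\alpha+1)})$. Then the minimal cost with $K$ classes, each served first-come-first-served, has order $n^{\beta_K}$, where
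$$\beta_K=\frac{\alpha}{2\alpha+1-(1+\alpha)^{1-K}}.$$
The unrestricted minimum has order $n^{\alpha/(2\alpha+1)}$, and $\log\log n/\log(1+\alpha)+O(1)$ classes are necessary and sufficient to reach that order. When the cheapest engagement activity is strong enough, as it is under the usual square-root scaling, we also find the exact asymptotic constant. It is given by a nonlocal equation and attained with a single engagement threshold.

## 1 Introduction

A non-profit that runs on volunteers keeps a sign-up list to protect itself against empty shifts. The list has a hidden price, because a person waiting on it cannot sign up again. That price varies widely across people. In the food bank studied by Ata, Tongarlak, Lee and Field (2023), more than half of the repeat volunteers come once in four years, while a few come weekly. Keeping a weekly volunteer on the list for a day forgoes about two hundred times as many future sign-ups as keeping a rare one.

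Ata et al. (2023) pool these repeat volunteers into two classes and give each class its average return rate. They derive a nested threshold policy for costly engagement activities in a Brownian model, where costs have order $\sqrt n$. They mention dynamic scheduling of the given classes as a topic for future work. In this paper we ask a prior question: how should the classes be formed, and how many are needed?

We show that the answer can change the order of the cost. Consider uniformly spread return rates, a common service rate, a balanced load and no cancellations. With one, two, three and four first-come-first-served (FCFS) classes, the minimal cost has order
$$n^{1/2},\qquad n^{2/5},\qquad n^{4/11},\qquad n^{8/23}.$$
With no restriction on scheduling it has order $n^{1/3}$.

There are three main results. Theorem 1 bounds the minimal cost from both sides, for an arbitrary finite population in a system that is not overloaded. Theorem 2 gives the exponent for $K$ classes when the return rates follow a power law near zero. Its lower bound covers every partition, every dynamic choice among classes and every engagement policy, and its constants do not depend on $K$. Theorem 3 gives the exact asymptotic cost near critical load. The improvement over $\sqrt n$ requires that cancellations be rare, and Theorem 2 says how rare.

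On the methodological side, we make no diffusion approximation. The lower bounds combine a level-crossing inequality with a Lyapunov function for the order of the list. This function shows that an FCFS class cannot hold its rare members without also holding its frequent ones. The exact constant is found by adding volunteers one at a time, in order of priority, and passing to the limit in a recursion for a Laplace transform.

**Literature Review.** Without engagement and cancellation, our model is a machine repair model. It is also an Erlang loss system with heterogeneous servers: work slots are the customers, and listed volunteers are the idle servers. Optimality of the fastest-server-first rule in that system is due to Derman, Lieberman and Ross (1980); see also Courcoubetis and Varaiya (1984). Proposition 2 is a routine extension of their result. The recursion in Lemma 5 adds cancellation to a form of the overflow recursion of Palm (1943); see Nawijn (1983) for heterogeneous servers. We use both as tools.

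The closest asymptotic results concern many-server queues in the Halfin–Whitt regime. Armony (2005) treats finitely many server pools. Atar (2008) allows a continuum of rates, and Büke and Qin (2019) extend this to general routing rules. Under fastest-server-first, the restoring coefficient of the limiting diffusion is the infimum of the rates (Atar 2008, Theorem 2.2). For our populations that infimum is zero, so the restoring term disappears at scale $\sqrt n$. We identify, for the loss system, the scale on which it acts and the steady-state loss on that scale. To our knowledge, the exponents and the limit are new even without engagement.

A separate literature studies coarse priorities in open queues, and often finds that two classes do well; see Nazerzadeh and Randhawa (2018) and Chen and Dong (2021). In the regime studied here, no fixed number of classes reaches the optimal order. Distribution-dependent heavy-traffic scalings also arise under shortest-remaining-processing-time scheduling (Banerjee, Budhiraja and Puha 2022). Our class boundaries, and the resulting $\log\log n$, resemble the grids used for batched bandits by Perchet et al. (2016). Setting stationary drifts to zero is a standard technique; see Eryilmaz and Srikant (2012).

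## 2 Model

We use the exact model of Ata et al. (2023, Section 2), with repeat volunteers only and a common service rate. Each volunteer has individual parameters, and queue lengths need not be kept in fixed proportions.

Volunteer $i\in\{1,\dots,n\}$ is either in repose ($X_i=0$) or on the list ($X_i=1$). The non-profit chooses which of $L$ engagement activities to run, $\delta\in\{0,1\}^L$. The transitions are as follows.

- A volunteer in repose signs up at rate $r_i+\sum_l\hat r_{il}\delta_l$, where $r_i>0$ and $\hat r_{il}\ge0$.
- A listed volunteer cancels and returns to repose at rate $\gamma_i\ge0$.
- The server works on at most one listed volunteer, who finishes and returns to repose at rate $\mu$. Preemption is allowed.

Activity $l$ costs $F_l$ per unit time. An idle server costs $p\mu$ per unit time, that is, $p$ per lost work slot. Let
$$\eta_l=\sum_i\hat r_{il}>0,\qquad c_l=F_l/\eta_l,$$
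and assume $0<c_1\le\dots\le c_L<p$.

A policy chooses $\delta$ and the volunteer in service in a non-anticipating way. Its cost is the upper limit of the expected cost per unit time. We write $V$ for the infimum of this cost over all policies.

**Definition ($K$-class policies).** A $K$-class policy uses a fixed partition of the volunteers into at most $K$ classes. Whenever it serves a class, it serves the member of that class who has been on the list longest. The choice of class and of $\delta$ may depend on the whole history, including volunteers' identities. We write $V_K$ for the infimum of the cost over all partitions and all such policies.

Let $a_i=r_i+\gamma_i$, and label the volunteers so that $a_1\le\dots\le a_n$. The *priority rule* always serves the listed volunteer with the largest index. Let $I^*$ be its long-run rate of lost slots when no engagement is used.

For a set $S$ of volunteers, define
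$$\Lambda_S=\sum_{i\in S}r_i,\qquad d_S=\mu-\Lambda_S,\qquad Q_S=\sum_{i\in S}X_i,$$
$$R_S=\sum_{i\in S}r_iX_i,\qquad A_S=\sum_{i\in S}a_iX_i,\qquad \xi_S=\sum_{i\in S}(1-X_i)\sum_l\hat r_{il}\delta_l.$$
We omit the subscript when $S$ is the whole population. We call $\Lambda_S$ the *flow* of $S$. The quantity $\xi_S$ is the rate of extra sign-ups produced by engagement.

## 3 Bounds for an Arbitrary Population

Take the state to be the list, ordered by sign-up time. There are finitely many states and actions. Under any policy, the expected fractions of time spent in the state-action pairs therefore converge along a subsequence of horizons. We write $\mathbb P$ and $\mathbb E$ for such a limit. By Dynkin's formula, every function of the state has zero mean drift under $\mathbb P$.

Let
$$I=\mu\,\mathbb P(\text{server idle}),\qquad G=I+\mathbb E\xi,\qquad B=\mathbb EA.$$
Thus $G$ counts lost slots and purchased sign-ups together.

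**Proposition 1.** *Every policy has cost at least $c_1G$. Moreover, for every set $S$,*
$$\mu\,\mathbb P(\text{server not working on }S)+\mathbb E\xi_S=d_S+\mathbb EA_S.\tag{1}$$
*In particular, $G=d+B$.*

The identity $G=d+B$ makes the hidden price of the list precise: holding volunteer $i$ adds to $G$ at rate $a_i$.

To state the bounds, let $S(v)=\{i:a_i>v\}$ and
$$U=\inf_{u\ge0}\left\{\sqrt{u\Lambda}+\int_u^\infty\frac{\Lambda_{S(v)}}{\mu-\Lambda_{S(v)}}\,dv\right\},\tag{2}$$
where a positive number divided by zero is $+\infty$. The first term is the price of a reserve made of volunteers with $a_i\le u$. The integral is the price of congestion among the others.

**Theorem 1.** *If $\Lambda\le\mu$ and $\gamma_i\le\mu$ for all $i$, then*
$$c_1\,(d+U/11)\ \le\ V\ \le\ pI^*\ \le\ p\,(d+U).$$

When the cancellation rates are equal, the priority rule also gives an exact benchmark at every load.

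**Proposition 2.** *If all $\gamma_i$ are equal, then $G\ge I^*$ under every policy. Hence $V\ge c_1I^*$.*

Supplement A proves these three results.

## 4 Solution for a Continuum of Return Rates

We now let the population grow, with $c_1$ and $p$ fixed. The other parameters may depend on $n$.

**Population Assumption.** The return rates are $r_i=q(i/n)$, where $q:(0,1]\to(0,\infty)$ is nondecreasing and $q(x)/x^{1/\alpha}\to1$ as $x\downarrow0$, for some $\alpha>0$. All volunteers have the same cancellation rate $\gamma=\gamma_n\in[0,1]$.

Normalizing the limit to one only fixes the unit of time. A bounded distribution of rates whose density is positive and continuous at zero corresponds to $\alpha=1$.

### 4.1 The Number of Classes

Let
$$\rho=\frac1{1+\alpha},\qquad \beta_K=\frac{\alpha}{2\alpha+1-\rho^{K-1}},\qquad \beta_\infty=\frac{\alpha}{2\alpha+1},$$
and put $V_\infty=V$.

**Theorem 2.** *Under the Population Assumption, there are constants $C$ and $n_0$, depending only on $q$, with the following property. For all $n\ge n_0$, all $d=\mu-\Lambda\ge0$ and all $K\in\{1,2,\dots,\infty\}$,*
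$$\frac{c_1}{C}\left(d+\sqrt{n\gamma}+n^{\beta_K}\right)\ \le\ V_K\ \le\ Cp\left(d+\sqrt{n\gamma}+n^{\beta_K}\right).$$

Supplement B gives the proof. For finite $K$, the upper bound is attained without engagement, by static priorities among intervals of return rates. For fixed $K$, the $k$th boundary has order $n^{-\beta_K(\rho+\dots+\rho^k)}$. All the boundaries thus lie among the rare volunteers, and the frequent volunteers can share one class.

Since $\beta_K-\beta_\infty$ lies between two positive multiples of $\rho^K$, we obtain the following.

**Corollary 1.** *Under the Population Assumption, suppose $0\le d=O(n^{\beta_\infty})$ and $\gamma=O(n^{-1/(2\alpha+1)})$. Then $V_{K_n}/V$ stays bounded as $n\to\infty$ if and only if*
$$K_n\ge\frac{\log\log n}{\log(1+\alpha)}-O(1).$$

### 4.2 An Explicit Characterization of the Minimal Cost

Define
$$\epsilon_n=(\Lambda/n^2)^{1/(2\alpha+1)},\qquad N_n=n\epsilon_n^\alpha,\qquad b_n=N_n\epsilon_n.$$
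About $N_n$ volunteers have return rate below $\epsilon_n$, and their flow has order $b_n\asymp n^{\beta_\infty}$. Note that $N_nb_n=\Lambda$. We consider the critical window
$$d/b_n\to\theta\in\mathbb R,\qquad \gamma/\epsilon_n\to g\in[0,\infty).\tag{3}$$
A negative $\theta$, which means a surplus of volunteers, is now allowed.

For $x,M,\sigma>0$ and $D\in\mathbb R$, let
$$a(x)=g+x^{1/\alpha},\qquad \nu(x)=\frac{x^{1/\alpha}}{a(x)},$$
$$D_M=\theta+\frac{\alpha}{\alpha+1}M^{1+1/\alpha},\qquad \chi_D(\sigma)=\frac{\sqrt{D^2+4\sigma}-D}{2}.$$
When $D_M>0$, consider the following equation on $0\le x\le M$, $\sigma>0$:
$$\psi_x(\sigma)=\chi_{D_M}(\sigma)+\int_x^M\nu(z)\,\psi_z(\sigma)\big[\psi_z(\sigma+a(z))-\psi_z(\sigma)\big]\,dz.\tag{4}$$
Given its solution, set
$$H^M=D_M\exp\left\{-\int_0^M\nu(x)\,\psi_x(a(x))\,dx\right\}.\tag{5}$$

**Theorem 3.** *Suppose the Population Assumption and (3) hold.*

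*(i) Equation (4) has a unique continuous solution satisfying $0\le\psi_x(\sigma)\le|\theta|+\sqrt\sigma$. The limit $H_\alpha(\theta,g)=\lim_{M\to\infty}H^M$ exists in $(0,\infty)$, with $0\le H_\alpha(\theta,g)-H^M=O(1/M)$. Moreover,*
$$I^*/b_n\to H_\alpha(\theta,g).$$

*(ii) Suppose also that $\hat r_{i1}\le r_i$ for all $i$, that $\eta_1/b_n\to\infty$, and that $\eta_1/n\to0$. Then*
$$V/b_n\to c_1H_\alpha(\theta,g).$$
*This limit is attained by using the priority rule, never running activities $2,\dots,L$, and running activity 1 exactly when*
$$Q<m_n:=\left\lceil\frac{\mu}{\eta_1}\log\frac{\eta_1}{b_n}\right\rceil.$$

Supplement C gives the proof. The conditions of part (ii) hold if the cheapest activity raises all return rates by a common proportion of order $n^{-1/2}$. Ata et al. (2023) scale their activities at this order, and they calibrate their cheapest activity as a proportional increase. In the window (3), such an activity is so strong that neither $p$ nor the costlier activities affect the leading term.

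Part (i) also applies to the Erlang loss system with arrival rate $\mu$ and server speeds $r_i$. Its minimal blocking probability in the critical window is asymptotic to $H_\alpha(\theta,0)/N_n$, which has order $n^{-(\alpha+1)/(2\alpha+1)}$.

## 5 Numerical Illustration

Before pooling, the repeat volunteers of Ata et al. (2023, Section H.1) are distributed as follows.

| Visits per year | 0.25 | 1.5 | 2 | 12 | 52 |
|---|---|---|---|---|---|
| Volunteers | 16,464 | 3,136 | 5,376 | 2,940 | 84 |
| Flow per year | 4,116 | 4,704 | 10,752 | 35,280 | 4,368 |

Consider this population alone, with $\mu=\Lambda=59{,}220$ and with no cancellation or engagement. This isolates the effect of frequency and is not a forecast for the food bank.

Taking $u=0.25$ in (2) gives $U\le121.7+43.1$. By Theorem 1, the priority rule loses fewer than 165 slots per year.

Under FCFS, the classical product form gives
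$$1/I=\int_0^\infty e^{-\mu w}\prod_i(1+r_iw)\,dw.$$
A Gaussian approximation of this integral gives $I\approx(2\sum_ir_i^2/\pi)^{1/2}\approx660$. With the two pooled rates $0.6$ and $3.125$, the same approximation gives about 330. In this example, averaging the rates hides about half of the FCFS loss, and sorting by frequency removes roughly three quarters of it or more.

## 6 Concluding Remarks

Near critical load and with rare cancellations, classification and engagement play different roles. By Theorem 2, engagement changes the minimal cost by at most a constant factor, whereas each additional class changes its exponent.

The results have limits. A fixed positive cancellation rate restores a cost of order at least $\sqrt n$, as does a capacity excess of order $\sqrt n$. We have not treated one-time volunteers or unequal service rates. The lower bound for $K$ classes assumes FCFS within each class.

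Finally, as in Ata et al. (2023), waiting carries no direct cost. Our policies place the long waits on the rarest volunteers. It would be useful to know how much of the gain survives if those waits reduce their willingness to return.

---

# Supplement: Proofs

## A Proofs of the Results in Section 3

**Proof of Proposition 1.** The cost is at least $pI+\sum_lc_l\eta_l\,\mathbb P(\delta_l=1)\ge c_1(I+\mathbb E\xi)$. The zero drift of $Q_S$ reads
$$\Lambda_S-\mathbb EA_S+\mathbb E\xi_S=\mu\,\mathbb P(\text{server working on }S),$$
which is (1). ∎

**Lemma 1.** *Suppose $\Lambda\le\mu$ and $\gamma_i\le\mu$ for all $i$. Under every policy $B>0$, and for every set $S$ and event $\mathcal E$,*
$$\mathbb E[Q_S1_{\mathcal E}]+\frac12\ge\frac{\mu\,\mathbb P(\mathcal E)^2}{2(d_S+B)},\qquad\qquad \mathbb EQ_S\ge\frac{\Lambda_S}{5(d_S+B)}.\tag{6}$$

**Proof.** Let $\pi_k=\mathbb P(Q_S=k)$. Balancing the crossings between levels 0 and 1 gives $\Lambda_S\pi_0\le2\mu(1-\pi_0)$. Hence
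$$\mathbb EQ_S\ge1-\pi_0\ge\Lambda_S/(3\mu).\tag{7}$$
In particular, $B>0$.

Let $\mathcal O$ be the event that the server is not working on $S$. Balancing the crossings between levels $k$ and $k+1$, and using $\Lambda_S\le\mu$, gives
$$\mu\pi_{k+1}\le\mu\pi_k+\mathbb E[\xi_S;Q_S=k]+\mu\,\mathbb P(Q_S=k+1,\mathcal O).$$
Also $\pi_0=\mathbb P(Q_S=0,\mathcal O)$. Summing over levels and using (1), we get
$$\pi_k\le t:=(d_S+B)/\mu\quad\text{for every }k.$$

Let $Y$ be an independent uniform variable on $[0,1]$. Restricted to $\mathcal E$, the law of $Q_S+Y$ has mass $\mathbb P(\mathcal E)$ and density at most $t$ on $[0,\infty)$. Its first moment is therefore at least $\mathbb P(\mathcal E)^2/(2t)$. This proves the first inequality in (6).

Taking $\mathcal E$ to be the whole space gives $2\mathbb EQ_S+1\ge\mu/(d_S+B)$. Multiplying by $\Lambda_S/\mu\le1$ and using (7) proves the second. ∎

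**Lemma 2.** *If no engagement is used and the server works on $S$ whenever $Q_S>0$, then*
$$d_S\,\mathbb EQ_S+\mathbb E[A_SQ_S]\le\Lambda_S.$$

**Proof.** The zero drift of $Q_S(Q_S+1)/2$ gives
$$\mathbb E[(\Lambda_S-R_S)(Q_S+1)]=\mathbb E[(\mu+A_S-R_S)Q_S].$$
Thus the left side of the claimed inequality equals $\Lambda_S-\mathbb ER_S$. ∎

We use the following consequence twice. Suppose $d\ge0$, no engagement is used, and the server idles only when the list is empty. Then $\mathbb E[AQ]\le\Lambda$, and Jensen's inequality gives
$$0\le\tilde A\le\min(A,uQ)\quad\Longrightarrow\quad\mathbb E\tilde A\le\sqrt{u\,\mathbb E[AQ]}\le\sqrt{u\Lambda}.\tag{8}$$

**Proof of Theorem 1.** For the upper bound, use the priority rule without engagement, and write
$$A=\sum_i\min(a_i,u)X_i+\int_u^\infty Q_{S(v)}\,dv.$$
Apply (8) to the first term and Lemma 2 to each $S(v)$. This gives $B\le U$, and hence $I^*\le d+U$.

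For the lower bound, it suffices by Proposition 1 to show that $U\le11B$ under every policy. If $B>\mu/2$, take $u=a_n\le2\mu$ in (2), which gives $U\le\sqrt2\mu<3B$.

Otherwise, let $u=\inf\{v\ge0:d_{S(v)}\ge B\}$, and let $J$ be the integral in (2) for this $u$. For $v<u$ we have $\Lambda_{S(v)}\ge\Lambda/2$ and $d_{S(v)}+B\le2B$. For $v>u$ we have $d_{S(v)}+B\le2d_{S(v)}$. By (6),
$$B=\int_0^\infty\mathbb EQ_{S(v)}\,dv\ge\frac{u\Lambda}{20B}+\frac J{10}.$$
Therefore
$$U\le\sqrt{u\Lambda}+J\le\frac B2+\frac{u\Lambda}{2B}+J\le\frac{21}{2}B.\qquad∎$$

The remaining proofs use the *common-clock coupling*. Give each volunteer a Poisson sign-up clock of rate $r_i$ and a cancellation clock of rate $\gamma$. Give the server a clock of rate $\mu$. A ring is ignored when the corresponding transition is impossible, and an ignored service ring is a lost slot.

Consider two lists driven by the same clocks under the priority rule. If one contains the other, this remains true. Indeed, if the top member of the larger list belongs to the smaller list, it is the top member there too. The difference in their sizes never increases.

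**Proof of Proposition 2.** Identify a list with its set of members $x$, and write $x+i$ for $x\cup\{i\}$. Let $\mathcal L$ be the generator of the priority rule without engagement. This chain is finite and irreducible, so there is a function $h$ with
$$\mathcal Lh(x)+\mu1\{x=\emptyset\}=I^*.$$
Here $h(x)-h(y)$ is the limit, as $t\to\infty$, of the difference in expected lost slots over $[0,t]$ from the starting states $x$ and $y$. We claim that for $i,j\notin x$,
$$\text{(a)}\ \ 0\le h(x)-h(x+i)\le1,\qquad\qquad\text{(b)}\ \ h(x+j)\le h(x+i)\ \text{ if }j<i.$$

For (a), use common clocks. The larger list loses a slot only if the smaller one does. If only the smaller one loses a slot, the two lists merge.

For (b), first let $j=i-1$. While the two lists have the form $y+i$ and $y+j$, couple them as follows.

- Use common clocks for the server and the other volunteers. A service either removes the same member of $y$ from both lists or merges them.
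- Match the cancellation of $i$ in the first list with that of $j$ in the second. This merges the lists.
- At rate $r_j$, let $j$ join the first list and $i$ join the second. This also merges them.
- At the remaining rate $r_i-r_j\ge0$, let $i$ join the second list, which then contains the first.

Neither list is empty before merging or containment occurs. Afterwards, under common clocks, the second list loses no more slots than the first. This proves (b) for adjacent indices.

In general, $x+i$ can be turned into $x+j$ by a sequence of moves, each lowering one index by one into a vacant position. To do so, move the lowest occupied index above $j$ down to $j$, then move the next occupied index down to the position the first one started from, and continue up to $i$. Hence (b) holds for all $j<i$.

Now let $\mathcal L'$ be the generator under an arbitrary action. By (b), serving someone other than the top volunteer does not lower the drift of $h$. By (a), idling on a nonempty list lowers it by at most $\mu$, and engagement lowers it by at most $\xi$. Thus
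$$\mathcal L'h+\mu1\{\text{idle}\}+\xi\ge I^*.$$
Taking expectations gives $G\ge I^*$. ∎

## B Proof of Theorem 2

In this section, constants $C,C_0,C_1,\dots$ depend only on $q$, and $n$ is large enough that $\Lambda\ge1\ge\gamma$.

There are constants $0<\underline q\le\bar q$ with $\underline q\,x^{1/\alpha}\le q(x)\le\bar q\,x^{1/\alpha}$ on $(0,1]$. In particular $\Lambda\asymp n$. Let $\ell(u)=\sum_{i:r_i\le u}r_i$. Then
$$\ell(u)\le C_0\,nu^{\alpha+1}\quad(u\ge0),\qquad\qquad \ell(u)\ge nu^{\alpha+1}/C_0\quad(\bar qn^{-1/\alpha}\le u\le\bar q).\tag{9}$$
The first bound holds because at most $n(u/\underline q)^\alpha$ rates are at most $u$. The second follows by summing over $i\le\lfloor n(u/\bar q)^\alpha\rfloor$.

For finite $K$, let $T=n^{\beta_K}$ and $s_k=\rho+\dots+\rho^k=(1-\rho^k)/\alpha$, with $s_0=0$. Then
$$T^{2+s_{K-1}}=n,\qquad(\alpha+1)s_k=1+s_{k-1}.\tag{10}$$

### B.1 The Upper Bound

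Let $u_k=\bar q\,2^{K-1-k}T^{-s_k}$ for $0\le k<K$, and let $u_K=0$. Class $k$ consists of the volunteers with $u_k<r_i\le u_{k-1}$; some classes may be empty. Always serve the nonempty class with the smallest $k$, and use no engagement.

With $S_k=\{i:r_i>u_k\}$, we have
$$A\le\Big(\gamma Q+\sum_{i:r_i\le u_{K-1}}r_iX_i\Big)+\sum_{k=1}^{K-1}u_{k-1}Q_{S_k}.$$
By (10), $u_{K-1}=\bar qT^2/n$. So (8) bounds the mean of the first term by
$$\sqrt{(\gamma+u_{K-1})\Lambda}\le C(\sqrt{n\gamma}+T).$$

If $u_k\ge\bar q$, then $S_k$ is empty. Otherwise (9) applies, since $u_k\ge\bar qn^{-1/\alpha}$. Lemma 2 and (10) then give
$$u_{k-1}\mathbb EQ_{S_k}\le\frac{u_{k-1}\Lambda}{\ell(u_k)}\le C\frac{u_{k-1}}{u_k^{\alpha+1}}\le C\,2^{-\alpha(K-1-k)}\,T.$$
The sum over $k$ is at most $CT$, uniformly in $K$. Since the cost of this policy is $p(d+B)$, the upper bound follows for finite $K$. For $K=\infty$, use $V\le V_K$ and let $K\to\infty$.

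### B.2 The Lower Bound Without Restrictions

Fix any policy. We have $G\ge d$ and $G\ge B$. By (6), $G\ge\gamma\,\mathbb EQ\ge\gamma\Lambda/(5G)$, so $G\ge\sqrt{\gamma\Lambda/5}$.

Next let $u=(G/(C_0n))^\rho$ and $S=\{i:r_i>u\}$. By (9), $\ell(u)\le G$, so $d_S+B=G+\ell(u)\le2G$. If $G\le\Lambda/2$, then $\Lambda_S\ge\Lambda/2$, and (6) gives
$$G\ge u\,\mathbb EQ_S\ge\frac{u\Lambda}{20G}.$$
Hence $G^{2-\rho}\ge n^{1-\rho}/C$, that is, $G\ge n^{\beta_\infty}/C$. This last bound also holds if $G>\Lambda/2$. Thus
$$G\ge\big(d+\sqrt{n\gamma}+n^{\beta_\infty}\big)/C.\tag{11}$$
With Proposition 1, this proves the lower bound for $K=\infty$.

### B.3 The Lower Bound for $K$ Classes

Fix a $K$-class policy. In view of (11), it remains to prove $G\ge T/C$.

Given $u>0$, call volunteer $i$ *slow* if $r_i\le u$ and *fast* otherwise. For a class $\mathcal C$, let $\mathcal C^s$ and $\mathcal C^f$ be its slow and fast members.

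**Lemma 3.** *For every class $\mathcal C$,*
$$\Lambda_{\mathcal C^f}\,\mathbb P(Q_{\mathcal C^s}>Q_{\mathcal C^f})\le\Lambda_{\mathcal C^s}+\mathbb E\xi_{\mathcal C}+\mathbb EA_{\mathcal C}.$$

**Proof.** Order the listed members of $\mathcal C$ from oldest to newest. For each final segment of this sequence, including the empty one, compute the number of slow members minus the number of fast members. Let $Z\ge0$ be the maximum of these differences. Then $Z\ge Q_{\mathcal C^s}-Q_{\mathcal C^f}$.

The transitions of the class affect $Z$ as follows.

- A slow sign-up changes $Z$ to $Z+1$.
- A fast sign-up changes $Z$ to $(Z-1)^+$.
- A slow cancellation does not increase $Z$, and a fast cancellation increases it by at most one.
- A service removes the oldest member. Every new final segment was already a final segment, so $Z$ does not increase.

The zero drift of $Z$ therefore implies
$$\mathbb E\big[(\Lambda_{\mathcal C^f}-R_{\mathcal C^f})1\{Z\ge1\}\big]\le\Lambda_{\mathcal C^s}+\mathbb E\xi_{\mathcal C}+\gamma\,\mathbb EQ_{\mathcal C^f}.$$
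The claim follows because $R_{\mathcal C^f}+\gamma Q_{\mathcal C^f}\le A_{\mathcal C}$. ∎

Let $m(z)$ be the total flow of the classes whose flow is less than $z$. The next lemma shows that a cheap policy needs small classes at many scales.

**Lemma 4.** *If $16G\le z\le\Lambda$, then*
$$G\,\big(G+m(z)\big)\ge\frac{\Lambda}{C_1}\Big(\frac z\Lambda\Big)^\rho.$$

**Proof.** Take $u=(z/(16C_0n))^\rho$, so that $\ell(u)\le z/16$. Let $S$ be the union of the classes with flow at least $z$. Each such class has $\Lambda_{\mathcal C^f}\ge15z/16$.

Let $\mathcal E$ be the event that $Q_{\mathcal C^s}\le Q_{\mathcal C^f}$ in all of these classes. Summing Lemma 3 over them gives
$$\mathbb P(\mathcal E^c)\le\frac{\ell(u)+\mathbb E\xi+B}{15z/16}\le\frac{z/16+2G}{15z/16}\le\frac15.$$

On $\mathcal E$ we have $A\ge uQ_S/2$. Also $d_S+B=G+m(z)$. The first inequality in (6) now yields
$$G+\frac u4\ge\frac u2\Big(\mathbb E[Q_S1_{\mathcal E}]+\frac12\Big)\ge\frac{4}{25}\cdot\frac{u\Lambda}{G+m(z)}.$$
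Since $u\le C$, and $G\ge1/C$ by (11), the left side is at most $CG$. Finally, $u\asymp(z/\Lambda)^\rho$. ∎

We now complete the proof. If $\rho^{K-1}\log T<1$, then (10) gives
$$T^{2+1/\alpha}=nT^{\rho^{K-1}/\alpha}\le e^{1/\alpha}n.$$
In this case $T\le Cn^{\beta_\infty}$, and (11) suffices. Assume from now on that $\rho^{K-1}\log T\ge1$.

Let $t_1=0$ and $t_{k+1}=1+\rho t_k$. Then $t_{k+1}-t_k=\rho^{k-1}$ and $t_{K+1}=1+s_{K-1}$, so $nT^{-t_{K+1}}=T$. Define
$$z_k=\Lambda\,2^{-(K-k)}\,T^{-t_k},\qquad 1\le k\le K+1.$$
For $k\le K$ and $j=K-k$,
$$\Lambda\ge z_k\ge\frac\Lambda n\,T\,2^{-j}\,T^{\rho^{k-1}}\ge\frac\Lambda n\,T\,2^{-j}\exp(\rho^{-j}).$$
Also $z_{K+1}=2(\Lambda/n)T$. Hence $z_k\ge T/C_2$ for all $k\le K+1$.

Choose $\zeta>0$, depending only on $q$, such that
$$16\zeta\le1/C_2\qquad\text{and}\qquad\frac{2^{(1-\rho)j}}{2C_1\zeta}\ge j+2\quad\text{for all integers }j\ge0.$$
Suppose, for a contradiction, that $G\le\zeta T$. Then $z_k\ge16G$ for all $k$. For $k\le K$ and $j=K-k$, Lemma 4 gives
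$$G+m(z_k)\ge\frac{\Lambda\,2^{-\rho j}\,T^{-1-\rho t_k}}{C_1\zeta}=\frac{2^{(1-\rho)j}}{2C_1\zeta}\,z_{k+1}\ge(j+2)z_{k+1}.$$
Since $G\le z_{k+1}$, it follows that
$$m(z_k)\ge(K-k+1)\,z_{k+1}.\tag{12}$$

We show by induction that at least $k$ classes have flow at least $z_k$. This holds for $k=1$ because $z_1=2^{1-K}\Lambda\le\Lambda/K$.

Suppose it holds for some $k<K$. Then at most $K-k$ classes contribute to $m(z_k)$. By (12), one of them has flow in $[z_{k+1},z_k)$. So at least $k+1$ classes have flow at least $z_{k+1}$.

At $k=K$ we conclude that $m(z_K)=0$, which contradicts (12). Hence $G>\zeta T$, and Theorem 2 is proved. ∎

## C Proof of Theorem 3

We drop the subscript $n$ from $\epsilon_n$, $N_n$, $b_n$ and $m_n$. Constants may now also depend on $\theta$ and $g$.

### C.1 Adding One Volunteer

A *priority system* has no engagement and consists of two parts. The first is a Poisson stream of rate less than $\mu$, whose members have top priority and never cancel. The second is a finite set of repeat volunteers in a strict priority order.

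Such a system is irreducible. It is positive recurrent, because the stream forms a stable M/M/1 queue and the rest of the state is finite.

Let $P(t)$ be the probability that the list is empty at time $t$, starting from empty. Define
$$\phi(s)=\Big(\mu\int_0^\infty e^{-st}P(t)\,dt\Big)^{-1},\qquad s>0.$$
The rate of lost slots is $I=\lim_{s\downarrow0}s/\phi(s)$.

Let $\lambda$ be the rate of leaving the empty state, and let $\tau$ be the ensuing busy period. A renewal decomposition gives
$$\mu\phi(s)=s+\lambda(1-\mathbb Ee^{-s\tau}).$$
Hence $\phi$ is positive, nondecreasing and concave.

The same decomposition applies to an M/M/1 queue with any arrival rate $\lambda$. Its busy-period transform $v=\mathbb Ee^{-s\tau}$ satisfies $\lambda v^2-(s+\lambda+\mu)v+\mu=0$. It follows that its function $\phi$ is the positive root of
$$\mu\phi^2+(\mu-\lambda-s)\phi-s=0.\tag{13}$$

**Lemma 5.** *Add to a priority system one volunteer of lowest priority, with return rate $r$ and cancellation rate $\gamma$. Let $a=r+\gamma$. The new system satisfies*
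$$\phi_{\rm new}(s)=\phi(s)\left[1-\frac ra\cdot\frac{\phi(s+a)-\phi(s)}{1+\phi(s+a)}\right]^{-1},\qquad I_{\rm new}=I\left[1-\frac ra\cdot\frac{\phi(a)}{1+\phi(a)}\right].$$

**Proof.** The new volunteer does not affect the old system. Let $\mathcal Q$ be the generator of the old system, which is bounded. Let $f_t$ be its law at time $t$, starting from empty.

Let $y_t(z)$ be the probability that the old system is in state $z$ and the new volunteer is listed. Then $y_0=0$, and the forward equation is
$$y_t'=y_t\mathcal Q+rf_t-ay_t-\mu\,y_t(\emptyset)\,1_{\{\emptyset\}}.$$
Variation of constants, evaluated at the empty state, gives
$$y_t(\emptyset)=\frac ra(1-e^{-at})P(t)-\mu\int_0^ty_v(\emptyset)\,e^{-a(t-v)}P(t-v)\,dv.$$
We have $P_{\rm new}(t)=P(t)-y_t(\emptyset)$. Taking Laplace transforms and writing $w=1/\phi$, we obtain
$$w_{\rm new}(s)=w(s)-\frac ra\cdot\frac{w(s)-w(s+a)}{1+w(s+a)}.$$
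This is the first formula. Multiplying by $s$ and letting $s\downarrow0$ gives the second. ∎

### C.2 Truncation

Fix $M$ with $D_M>0$, and let $S=\{i:i>NM\}$. Since $N/n\to0$,
$$r_i=(1+o(1))\,\epsilon\,(i/N)^{1/\alpha}\quad\text{uniformly in }i\le NM.\tag{14}$$
Hence $d_S/b\to D_M$.

For large $n$, replace $S$ by a top-priority Poisson stream of rate $\Lambda_S<\mu$. Let $I^M$ be the rate of lost slots in the resulting priority system.

**Lemma 6.** *We have $I^M\le I^*$. For all sufficiently large $M$,*
$$\limsup_{n\to\infty}\,(I^*-I^M)/b\le C/M,$$
*where $C$ does not depend on $M$.*

**Proof.** Use common clocks, and take the stream to be the superposition of the sign-up clocks of $S$. Start both systems empty. Every transition preserves two inequalities: the stream's queue is at least $Q_S$, and $X_i^M\ge X_i$ for each $i\notin S$. Here $X^M$ refers to the truncated system. It follows that $I^M\le I^*$.

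Flow balance in the truncated system gives $I^M=d+\sum_{i\notin S}a_i\mathbb EX_i^M$. Comparing with $I^*=d+\mathbb EA$, we get $I^*-I^M\le\mathbb EA_S$.

Let $u=\epsilon M^{1/\alpha}$. Then
$$\mathbb EA_S\le(\gamma+u)\,\mathbb EQ_S+\int_u^{\bar q}\mathbb EQ_{\{i:r_i>v\}}\,dv.$$
By Lemma 2, $\mathbb EQ_S\le\Lambda/d_S\sim N/D_M$.

If $M$ is large and then $n$ is large, (9) gives $\ell(v)\ge2|d|$ for all $v\in[u,\bar q]$. Lemma 2 then bounds the integrand by $2\Lambda/\ell(v)\le Cv^{-\alpha-1}$. Since $\epsilon^{-\alpha}=nb/\Lambda\le Cb$, the integral is at most $Cb/M$. Thus
$$\limsup_{n\to\infty}\frac{\mathbb EA_S}{b}\le\frac{g+M^{1/\alpha}}{D_M}+\frac CM=O(1/M).\qquad∎$$

### C.3 Proof of Part (i)

*Uniqueness.* Let $\psi$ and $\tilde\psi$ be two solutions of (4) with the stated bound. Fix $\Sigma>0$, and let
$$E_k(x)=\sup\{|\psi_x(\sigma)-\tilde\psi_x(\sigma)|:0<\sigma\le\Sigma+k\,a(M)\}.$$
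There is a constant $C'$, depending on $M$ and $\Sigma$ but not on $k$, such that
$$E_k(x)\le C'\sqrt{k+1},\qquad E_k(x)\le C'\sqrt{k+1}\int_x^ME_{k+1}(z)\,dz.$$
Iterating gives
$$E_0(x)\le\frac{(C')^{k+1}M^k\sqrt{(k+1)!}}{k!},$$
which tends to zero as $k\to\infty$. Hence $\psi=\tilde\psi$.

*Compactness.* For $0\le x\le M$, consider the priority system made of the stream and the volunteers with $Nx<i\le NM$. Let $\phi^{n,x}$ be its function $\phi$, and put
$$\psi_x^n(\sigma)=N\phi^{n,x}(\epsilon\sigma).$$
Since $N^2\epsilon=\Lambda$, this scaling turns (13) into
$$\frac\mu\Lambda\,\psi^2+\Big(\frac{\mu-\lambda}{b}-\frac\sigma N\Big)\psi-\sigma=0.\tag{15}$$
Taking $\lambda=\Lambda_S$ shows that $\psi_M^n\to\chi_{D_M}$.

The list length in each of these systems is stochastically dominated by an M/M/1 queue with arrival rate $\Lambda$, both started empty. Thus $\phi^{n,x}$ is at most the function $\phi$ of that queue. By (15),
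$$\limsup_{n\to\infty}\ \sup_x\psi_x^n(\sigma)\le\chi_\theta(\sigma)\le|\theta|+\sqrt\sigma.\tag{16}$$
By monotonicity in $\sigma$, the functions $\psi^n$ are uniformly bounded on bounded sets.

Write $\psi=\psi^n_{i/N}$. By Lemma 5, adding volunteer $i$ gives
$$\psi^n_{(i-1)/N}(\sigma)-\psi(\sigma)=\frac1N\,\frac{r_i}{a_i}\,\psi(\sigma)\big[\psi(\sigma+a_i/\epsilon)-\psi(\sigma)\big]+O(N^{-2}).\tag{17}$$
The error is uniform over $i\le NM$ and bounded $\sigma$. In particular,
$$|\psi^n_x(\sigma)-\psi^n_{x'}(\sigma)|=O(|x-x'|+1/N).$$
Concavity and (16) give uniform Lipschitz bounds in $\sigma$ on compact subsets of $(0,\infty)$. By the Arzelà–Ascoli argument, every subsequence has a further subsequence converging locally uniformly on $[0,M]\times(0,\infty)$ to a continuous function.

*Identification of the limit.* Sum (17) over $Nx<i\le NM$, and write the sum as the integral of a step function. For $z\in(0,M)$ and $i=\lceil Nz\rceil$, (3) and (14) give $a_i/\epsilon\to a(z)>0$ and $r_i/a_i\to\nu(z)$. By bounded convergence, every subsequential limit solves (4). It obeys the stated bound by (16).

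This proves existence. By uniqueness, the whole sequence $\psi^n$ converges to the solution $\psi$.

*The rate of lost slots.* The stream alone loses slots at rate $d_S$. Lemma 5 therefore gives
$$\frac{I^M}{b}=\frac{d_S}{b}\prod_{i\le NM}\left[1-\frac{r_i}{a_i}\cdot\frac{\psi^n_{i/N}(a_i/\epsilon)}{N+\psi^n_{i/N}(a_i/\epsilon)}\right].$$
Taking logarithms and using bounded convergence shows that $I^M/b\to H^M>0$. By Lemma 6, for all large $M$,
$$H^M\le\liminf_{n\to\infty}\frac{I^*}{b}\le\limsup_{n\to\infty}\frac{I^*}{b}\le H^M+\frac CM.$$
Letting $M\to\infty$ proves the remaining assertions of part (i). ∎

### C.4 Proof of Part (ii)

Proposition 2 gives $V\ge c_1I^*$. It remains to show that the threshold policy costs at most $c_1I^*+o(b)$.

Primed quantities refer to the stationary law of the threshold policy. Unprimed ones refer to the priority rule without engagement. Write $\eta=\eta_1$ and $\omega=\eta/b\to\infty$.

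*Step 1: Frequent volunteers contribute little.* Let
$$u=(4C_0\eta/n)^\rho=(4C_0\omega)^\rho\,\epsilon.$$
For large $n$, we have $|d|\le\eta$ and $u\in[\bar qn^{-1/\alpha},\bar q]$. By (9), $\ell(v)\ge4\eta$ for $v\ge u$.

The process $Q'_{\{i:r_i>v\}}$ is dominated by an M/M/1 queue with arrival rate $\Lambda-\ell(v)+\eta$ and service rate $\mu$. For $u\le v\le\bar q$, its mean is therefore at most $2\mu/\ell(v)\le Cv^{-\alpha-1}$. Integrating over $v$ gives $\mathbb E\sum_i(r_i-u)^+X_i'\le Cu^{-\alpha}$.

We also have $m\le CN(\log\omega)/\omega$, $\epsilon^{-\alpha}\le Cb$ and $1-\rho=\alpha\rho$. Hence
$$\Delta:=(\gamma+u)m+\mathbb E\sum_i(r_i-u)^+X_i'\le Cb\,\omega^{-\alpha\rho}\log\omega=o(b).$$
Since $a_i\le\gamma+u+(r_i-u)^+$,
$$\mathbb E[A';Q'\le m]\le\Delta.\tag{18}$$

*Step 2: Engagement barely increases $G$.* Start both systems empty and use common clocks, with additional clocks for the extra sign-ups. The primed list always contains the unprimed one.

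The difference $Q'-Q$ can increase only at an extra sign-up, and just after such a sign-up $Q'\le m$. Hence $Q'-Q\le m$ at all times, and
$$A'-A\le(\gamma+u)m+\sum_i(r_i-u)^+X_i'.$$
Passing to the stationary limit and using Proposition 1 gives
$$G'\le I^*+\Delta.\tag{19}$$

*Step 3: Idleness is negligible.* Let $\pi_k=\mathbb P(Q'=k)$. For $k<m$, balance the crossings between levels $k$ and $k+1$. Using $\hat r_{i1}\le r_i$ and $\Lambda+\eta\ge\mu$, we get
$$(\mu+\gamma(k+1))\,\pi_{k+1}\ge\mu\pi_k-2\,\mathbb E[R';Q'=k].$$
Summing over levels and applying (18) gives $\mu\pi_k\ge\mu\pi_0-2\Delta=I'-2\Delta$ for all $k\le m$.

Also, by (18) and (19),
$$\eta\,\mathbb P(Q'<m)=\mathbb E\xi'+\mathbb E\Big[\sum_i\hat r_{i1}X_i';\,Q'<m\Big]\le G'+\Delta\le I^*+2\Delta.\tag{20}$$
Therefore
$$m(I'-2\Delta)\le\mu\,\mathbb P(Q'<m)\le\frac\mu\eta\,(I^*+2\Delta).$$
By the choice of $m$ and part (i),
$$I'\le2\Delta+\frac{I^*+2\Delta}{\log\omega}=o(b).$$

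The cost of the threshold policy is $pI'+c_1\eta\,\mathbb P(Q'<m)$. By (20), this is at most $c_1I^*+o(b)$. ∎

## References

Armony, M. (2005). Dynamic routing in large-scale service systems with heterogeneous servers. *Queueing Systems* 51.

Ata, B., M. H. Tongarlak, D. Lee and J. Field (2023). A dynamic model for managing volunteer engagement. arXiv:2312.02920.

Atar, R. (2008). Central limit theorem for a many-server queue with random service rates. *Annals of Applied Probability* 18, 1548–1568.

Banerjee, S., A. Budhiraja and A. L. Puha (2022). Heavy traffic scaling limits for shortest remaining processing time queues with heavy tailed processing time distributions. *Annals of Applied Probability* 32.

Büke, B. and W. Qin (2019). Many-server queues with random service rates in the Halfin–Whitt regime: A measure-valued process approach. arXiv:1905.04198.

Chen, Y. and J. Dong (2021). Scheduling with service-time information: The power of two priority classes. arXiv:2105.10499.

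Courcoubetis, C. and P. Varaiya (1984). Serving process with least thinking time maximizes resource utilization. *IEEE Transactions on Automatic Control* 29.

Derman, C., G. J. Lieberman and S. M. Ross (1980). On the optimal assignment of servers and a repairman. *Journal of Applied Probability* 17.

Eryilmaz, A. and R. Srikant (2012). Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72.

Nawijn, W. M. (1983). A note on many-server queueing systems with ordered entry, with an application to conveyor theory. *Journal of Applied Probability* 20.

Nazerzadeh, H. and R. S. Randhawa (2018). Near-optimality of coarse service grades for customer differentiation in queueing systems. *Production and Operations Management* 27.

Palm, C. (1943). Intensitätsschwankungen im Fernsprechverkehr. *Ericsson Technics* 44.

Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics* 44.
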